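# A SHORT PROOF OF ZEMEL'S LIFTING THEOREM

Claude

*Autonomous unpublished manuscript*

Let a zero–one polytope have a full dimensional restriction, obtained by setting some variables to zero. Zemel (1978) determined all the ways of extending a facet of this restriction to a facet of the whole polytope. We prove his theorem in a few lines. The lifted face, together with one additional vertex, affinely spans a product of two linear spaces, and both directions of the theorem follow by taking dimensions. As in the original theorem, the whole polytope need not be full dimensional and the right-hand side may be zero.

*Key words:* Zero–One Polytopes, Facets, Simultaneous Lifting, Affine Hull.

## 1. Introduction

We give a short proof of the characterization of lifted facets due to Zemel [12]. Let $N=\{1,\dots,n\}$, let $G_I\subseteq\{0,1\}^N$ be arbitrary, and put $G=\operatorname{conv}(G_I)$. Fix a nonempty proper subset $N'$ of $N$, and write points as $x=(u,y)$ with $u\in\mathbb R^{N'}$ and $y\in\mathbb R^{N\setminus N'}$. The restriction of $G$ to $N'$ is

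$$G(N')=\operatorname{conv}\{u \mid (u,0)\in G_I\}.$$

Given an inequality

$$au\le b_0 \tag{1}$$

valid for $G(N')$, a *lifting* of it is an inequality

$$au+by\le b_0 \tag{2}$$

with $b\in\mathbb R^{N\setminus N'}$. The dimension of a set is that of its affine hull. We call an inequality a *facet* of a polytope $P$ if it is valid for $P$ and defines a face of dimension $\dim P-1$.

The computation of $b$ one coordinate at a time was developed by Padberg [7], Hammer, Johnson and Peled [4], Wolsey [11] and others; see [3, Section 7.2]. Zemel [12] treated all coordinates at once. Assuming that $G(N')$ is full dimensional and that (1) is one of its facets, he determined exactly when (2) is a facet of $G$. Related work includes Peled [8] and, for knapsack polytopes, Balas and Zemel [2] and the survey [5].

The proof in [12] handles the two directions separately. For sufficiency it assembles a block matrix of vertices and checks their affine independence. For necessity it counts ranks in a second block matrix, deals with $b_0=0$ by complementing a variable, and then shows by contradiction that the rows found give tight constraints. The construction of independent points also underlies the knapsack version in [2] (see the account in [9, Section 2.2]). Qu and Lee [10, Theorems 2 and 3] use it in a disjunctive setting where at most one lifted variable is nonzero.

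Our purpose is to replace these steps by one identity, (4) below. The proof constructs no independent family or matrix, distinguishes no cases, and has no separate converse. It also gives the dimension of the face defined by each valid lifting.

The theorems, the polyhedron PL and the argument for Theorem 1 are Zemel's. Computing dimensions through a projection is a standard idea. Balas and Oosten [1] study it systematically, and a subspace containing a coordinate subspace is used for a particular zero-lifting result in [6, Theorem 6]. What we contribute is the proof of Theorem 2, in which a vertex is first adjoined to the face so that its affine hull becomes such a subspace. We know of no equally short published proof, although we have not examined the full texts of [2], [5] or [8].

Section 2 contains the proof and uses only elementary linear algebra. Section 3 deduces the sequential procedure, and Section 4 gives two examples.

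## 2. Simultaneous lifting

Let $\mathcal M$ be the set of vectors $y$ such that $(u,y)\in G_I$ for some $u$. Define

$$\pi(y)=b_0-\max\{au\mid (u,y)\in G_I\}\qquad (y\in\mathcal M),$$

$$\mathrm{PL}=\{b\in\mathbb R^{N\setminus N'}\mid by\le\pi(y)\ \text{ for all } y\in\mathcal M\}.$$

Call $y\in\mathcal M$ *tight* for $b$ if $by=\pi(y)$. In [12] the vector $y$ is written as a subset $M$ of $N\setminus N'$, and $\pi(y)$ as $\pi'_M$.

**Theorem 1** (Zemel). *The inequality* (2) *is valid for $G$ iff $b\in\mathrm{PL}$.*

**Proof.** By the definition of $\pi$, for each $y\in\mathcal M$,

$$\pi(y)-by=\min\{\,b_0-au-by\mid (u,y)\in G_I\,\}. \tag{3}$$

Validity of (2) means that all these minima are nonnegative. ∎

We come to the main theorem.

**Theorem 2** (Zemel). *Suppose that $G(N')$ has dimension $|N'|$ and that* (1) *is a facet of $G(N')$. Let $k=\dim G$. Then* (2) *is a facet of $G$ iff*

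(a) *$b\in\mathrm{PL}$, and*

(b) *there are $k-|N'|$ linearly independent vectors in $\mathcal M$ that are tight for $b$.*

**Proof.** By Theorem 1 we may assume (a). Let $F$ be the set of points of $G_I$ at which (2) is an equality, and let $T$ be the set of tight vectors. By (3), $T$ is exactly the set of $y$-parts of the points of $F$.

Choose a vertex $z=(u^0,0)\in G_I$ off the facet (1), so that $au^0<b_0$. The vertices of that facet, regarded as points $(u,0)$, lie in $F$. Together with $z$ they affinely span $\mathbb R^{N'}\times\{0\}$, because $G(N')$ is full dimensional. Hence $\operatorname{aff}(F\cup\{z\})$ is a linear space containing $\mathbb R^{N'}\times\{0\}$. Such a space is the product of $\mathbb R^{N'}$ and its projection on the $y$-coordinates, so

$$\operatorname{aff}(F\cup\{z\})=\mathbb R^{N'}\times\operatorname{span}T. \tag{4}$$

The hyperplane $au+by=b_0$ contains $F$ but not $z$. Taking dimensions in (4) therefore gives

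$$\dim F+1=|N'|+\operatorname{rank}T. \tag{5}$$

This number is at most $k$, since $F\cup\{z\}\subseteq G$. It equals $k$ iff (2) is a facet, by the left side of (5), and iff (b) holds, by the right side. ∎

**Remarks.** (1) Since $\operatorname{aff}G$ contains $\mathbb R^{N'}\times\{0\}$, it is a linear space. Thus our $k$ is the "linear dimension" of [12]. A facet in our sense contains $k$ affinely independent vertices, and is what [12] calls a $k$-dimensional facet.

(2) The reasoning that gave (4) also gives $\operatorname{aff}G=\mathbb R^{N'}\times\operatorname{span}\mathcal M$, so

$$k-|N'|=\operatorname{rank}\mathcal M. \tag{6}$$

Condition (b) therefore says that $T$ and $\mathcal M$ have the same span. For full dimensional $G$, conditions (a) and (b) say that $b$ is an extreme point of PL, as noted in [12].

(3) The proofs of Theorems 1 and 2 apply to any finite set $G_I\subseteq\mathbb R^N$, with "point of $G_I$" in place of "vertex" where needed. They also cover $N'=\emptyset$ when $0\in G_I$ and $b_0>0$: take $z=0$ and use the convention $\dim\emptyset=-1$.

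## 3. Sequential lifting

The consequences for sequential lifting drawn in [12] follow as they do there. In this section $G(N')$ is full dimensional and (1) is a facet of it.

**Corollary 1.** *Let $N=N'\cup\{i\}$. If some point of $G_I$ has $x_i=1$, then $G$ is full dimensional, and $au+b_ix_i\le b_0$ is a facet of $G$ iff $b_i=\pi(1)$. Otherwise this inequality is a facet of $G$ for every $b_i$.*

**Proof.** The constraint of PL for $y=0$ holds because (1) is valid. In the first case $\mathcal M=\{0,1\}$, so $k=|N'|+1$ by (6), and (a) and (b) together say that $b_i=\pi(1)$. In the second case $\mathcal M=\{0\}$ and $k=|N'|$, so neither condition restricts $b_i$. ∎

**Corollary 2.** *Let $|N\setminus N'|=2$ and let $G$ be full dimensional. Every facet* (2) *of $G$ arises from* (1) *by two applications of Corollary* 1, *in a suitable order.*

**Proof.** By (b), at least two of the three nonzero vectors of $\{0,1\}^2$ are tight. One of them is a unit vector, say that of $x_i$. Thus $b_i$ is the coefficient prescribed by Corollary 1 for the polytope $G(N'\cup\{i\})$. This polytope is then full dimensional and has the facet $au+b_ix_i\le b_0$. Since $G$ is full dimensional, the first case of Corollary 1 applies again and determines the remaining coefficient. ∎

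## 4. Examples

We write zero–one vectors as strings.

**Example 1.** Here $b_0=0$ and $G$ is not full dimensional. Let $N'=\{1\}$ and

$$G_I=\{00000,\ 10000,\ 11100,\ 11011,\ 10111\}.$$

Then $-x_1\le0$ is a facet of $G(N')=[0,1]$. The nonzero members of $\mathcal M$ are $1100$, $1011$ and $0111$, each with $\pi=1$. They are linearly independent, so $k=4$ by (6). By Theorem 2, a lifting is a facet exactly when all three are tight:

$$b_2+b_3=b_2+b_4+b_5=b_3+b_4+b_5=1.$$

The facet-defining liftings are therefore

$$-x_1+\tfrac12x_2+\tfrac12x_3+t\,x_4+(\tfrac12-t)\,x_5\le0,\qquad t\in\mathbb R.$$

They all define the same face, since $x_4=x_5$ on $G$. In the proof of Theorem 2, $z=10000$ and $F$ consists of the other four points.

**Example 2.** The assumption that $G(N')$ is full dimensional cannot be dropped. Let $N'=\{1,2\}$ and

$$G_I=\{000,\ 100,\ 001,\ 011\}.$$

Then $G$ is a tetrahedron and $G(N')$ is a segment. The inequalities

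$$-x_1\le0\qquad\text{and}\qquad -x_1-x_2\le0$$

define the same facet $\{00\}$ of this segment. Both have $\pi(0)=\pi(1)=0$, and for both the choice $b_3=0$ satisfies (a) and (b). The first lifting defines the facet of $G$ with vertices $000$, $001$ and $011$. The second defines only the edge joining $000$ and $001$. Without full dimensionality, then, $\pi$ and $b$ do not determine whether a lifting is a facet, even for fixed $G$ and $N'$.

## References

[1] E. Balas and M. Oosten, "On the dimension of projected polyhedra", *Discrete Applied Mathematics* 87 (1998) 1–9.

[2] E. Balas and E. Zemel, "Facets of the knapsack polytope from minimal covers", *SIAM Journal on Applied Mathematics* 34 (1978) 119–148.

[3] M. Conforti, G. Cornuéjols and G. Zambelli, *Integer Programming* (Springer, 2014).

[4] P.L. Hammer, E.L. Johnson and U.N. Peled, "Facet of regular 0–1 polytopes", *Mathematical Programming* 8 (1975) 179–206.

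[5] C. Hojny, T. Gally, O. Habeck, H. Lüthen, F. Matter, M.E. Pfetsch and A. Schmitt, "Knapsack polytopes: a survey", *Annals of Operations Research* 292 (2020) 469–517.

[6] "Symmetrized noncontextuality polytopes for confusabilities: facets for $n\le5$, liftings of cut-polytope facets, and certified quantum bounds", preprint, arXiv:2612.41894.

[7] M.W. Padberg, "A note on zero–one programming", *Operations Research* 23 (1975) 833–837.

[8] U.N. Peled, "Properties of facets of binary polytopes", *Annals of Discrete Mathematics* 1 (1977) 435–456.

[9] S. Prasad, E. Vitercik, M.-F. Balcan and T. Sandholm, "New sequence-independent lifting techniques for cutting planes and when they induce facets", arXiv:2401.13773 (2024).

[10] Y. Qu and J. Lee, "On disjunction convex hulls by lifting", arXiv:2407.15244 (2024).

[11] L.A. Wolsey, "Facets and strong valid inequalities for integer programs", *Operations Research* 24 (1976) 367–372.

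[12] E. Zemel, "Lifting the facets of zero–one polytopes", *Mathematical Programming* 15 (1978) 268–277.
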